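# Root-n Estimation of the Probit Causal Excursion Effect Without an Association Model: The Replication Threshold at Every Effect Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal excursion effects summarize the proximal impact of an intervention in a micro-randomized trial. On the probit scale, the available estimator needs a correct association model unless the effect is zero. We determine how much replication can replace that model. Suppose that $n$ individuals are divided among the levels of a baseline moderator, $N$ to a level. The effect is constant, with magnitude between $\theta_0$ and a fixed upper bound. The baseline risks are bounded away from zero and one, but otherwise vary freely across levels and a fixed number of decision points. We prove that the value of $N$ needed for uniform root-$n$ estimation has order
$$\min\Big\{\log n,\ \theta_0^{-2}+\sqrt{\log n/\log\log n}\Big\}.$$
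Effects bounded away from zero therefore need only about the square root of the $\log n$ replicates used by exponential bias correction. This gain disappears once the effect is too small to be detected within one level. The upper bound allows known, history-dependent randomization, and the lower bound holds for every randomization policy. The same threshold applies to the fixed-effects probit model with a randomized binary regressor.

## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant repeatedly, and its standard estimands are causal excursion effects. On the risk difference and relative risk scales, the known randomization probabilities suffice for estimation, and no outcome model has to be correct (Boruvka et al., 2018; Qian et al., 2021).

Yu and Qian (2025) treat the odds ratio and then general links, with the probit as their example. Following Vansteelandt and Goetghebeur (2003), their general estimator uses an association model for the risk under treatment, which must be correct except under the null. When the moderator has many levels, such as clinics or matched sets, the alternative to modeling is to compare individuals within a level. For the odds ratio, two individuals per level give an exactly unbiased estimating function (Mantel and Haenszel, 1959). We ask how many the probit needs.

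This is an incidental parameter problem (Neyman and Scott, 1948). Exact solutions exist for special links (Chamberlain, 2010; Davezies et al., 2023). Elsewhere identified sets are often small (Honoré and Tamer, 2006; Chernozhukov et al., 2013), but that does not imply accurate estimation. Bias corrections of fixed order need $N$ to grow as a power of $n$ (Hahn and Newey, 2004; Bonhomme et al., 2024). Exponentially small bias, obtained for average effects by Beyhum et al. (2026), corresponds to $N$ of order $\log n$. The closest work is that of Dhaene and Weidner (2023). They develop an approximate form of functional differencing (Bonhomme, 2012), illustrate it on the probit with a binary regressor, and leave the trade-off between bias and variance open.

For a constant effect and bounded baseline probits, we find where this trade-off permits the parametric rate. Write $\ell_n=\sqrt{\log n/\log\log n}$.

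| Smallest effect magnitude $\theta_0$ | Order of $N$ needed |
|---|---|
| $\theta_0\gtrsim \ell_n^{-1/2}$ | $\ell_n$ |
| $(\log n)^{-1/2}\lesssim\theta_0\lesssim\ell_n^{-1/2}$ | $\theta_0^{-2}$ |
| $\theta_0\lesssim(\log n)^{-1/2}$, including $\theta_0=0$ | $\log n$ |

There are two main ingredients. The first is an estimating function with superexponentially small bias and ordinary variance. The second is a lower bound showing that these two properties conflict when $\theta_0^2N$ is small.

Unbiased estimation of approximating polynomials, and the dual method of moment matching, go back to Lepski et al. (1999); see also Wu and Yang (2016). They give the sufficiency of $N\gtrsim\log n$, for which we claim no novelty. Constructing polynomials from $L^2$ estimates with singular weights follows Hörmander (1990) and Bombieri (1970). Lemma 7 adapts an argument of Coman and Poletsky (2007).

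Section 2 defines the model. Section 3 presents the estimator, Section 4 the lower bounds and the threshold, and Section 5 a discussion. Proofs are in the Supplementary Material.

## 2 Causal Excursion Effect on the Probit Scale

### 2.1 MRT Data Structure

The trial enrolls $n=KN$ independent individuals, $N$ at each level of a baseline moderator $S\in\{1,\dots,K\}$. Individuals at the same level are identically distributed, and everyone is eligible at all $T$ decision points. At decision point $t$, treatment $A_t\in\{0,1\}$ is assigned with known probability $p_t(H_t)$, where the history $H_t$ includes $S$. The binary proximal outcome $Y_{t,\Delta}$ is measured over the next $\Delta$ decision points. Both $T$ and $\Delta$ are fixed. Dependence over time within an individual is unrestricted.

### 2.2 Causal Assumptions and Identification

Let $\mu_{kt}(a)$ be the mean of $Y_{t,\Delta}$ at level $k$ under the following excursion. Earlier treatments follow the trial policy, $A_t$ is set to $a$, and the next $\Delta-1$ treatments follow a known reference policy $\pi$.

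**Assumption 1.** Consistency and sequential ignorability hold, and $p_t(H_t)$ is bounded away from zero and one.

Define the bounded variables
$$Z_t(a)=\frac{1(A_t=a)\,Y_{t,\Delta}}{\Pr(A_t=a\mid H_t)}\prod_{j=t+1}^{t+\Delta-1}\Big(\frac{\pi_j}{p_j}\Big)^{A_j}\Big(\frac{1-\pi_j}{1-p_j}\Big)^{1-A_j}.$$
The usual weighting argument gives $\mu_{kt}(a)=\mathbb E\{Z_t(a)\mid S=k\}$.

### 2.3 Estimand and Minimax Error

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix a compact interval $I$ of positive length and a number $\theta_1>0$. Let $\theta_0\in[0,\theta_1/2]$, which may depend on $n$.

**Assumption 2.** For all $k$ and $t$,
$$\mu_{kt}(0)=\Phi(x_{kt}),\qquad \mu_{kt}(1)=\Phi(x_{kt}+\beta),$$
where the $x_{kt}\in I$ are arbitrary and $\beta\in\mathcal B=\{b:\theta_0\le|b|\le\theta_1\}$.

For given policies, define the minimax error $\mathcal R_n$ as the infimum of the $r$ for which some estimator satisfies $\Pr(|\hat\beta-\beta|>r)\le1/4$ under every such law. Positive constants $c$ and $C$ may change between occurrences. They depend only on $I$, $\theta_1$, $T$, $\Delta$ and the positivity bound.

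## 3 An Estimator Without an Association Model

Let $P(u,v)$ be a polynomial of degree at most $N$. To estimate $P\{\mu_{kt}(0),\mu_{kt}(1)\}$, replace each monomial $u^iv^j$ by the average of products of $i$ values of $Z_t(0)$ and $j$ values of $Z_t(1)$, taken from distinct individuals at level $k$. The result, denoted $\widehat P_{kt}$, is unbiased.

When the effect is $\theta$, the two risks lie on the curve $\gamma_\theta(x)=(\Phi(x),\Phi(x+\theta))$. Near this curve, put
$$g_\theta(u)=\Phi\{\Phi^{-1}(u)+\theta\},\qquad w=v-g_\theta(u),\qquad \Lambda_\theta=\Phi^{-1}(v)-\Phi^{-1}(u)-\theta .$$
We need a polynomial that nearly vanishes on the curve, has a nonzero slope across it, and grows slowly enough nearby to be estimated well.

**Proposition 1.** *There are constants $C_0,C,\rho_0$ with the following property. If $0<\theta\le\theta_1$ and $\theta^2m\ge C_0$, there is a real polynomial $P_\theta$ of degree at most $Cm$ such that*
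$$\sup_{x\in I}|P_\theta\{\gamma_\theta(x)\}|\le\varepsilon_m:=\exp(-m^2\log m/8). \tag{1}$$
*Moreover, on the $\rho_0$-neighborhood of $\gamma_\theta(I)$ in $\mathbb C^2$ there is a holomorphic function $E_\theta$ with*
$$|P_\theta-\Lambda_\theta E_\theta|\le e^{-m},\qquad |E_\theta|\le e^{C|w|^2/\theta^2},\qquad |E_\theta-1|\le C|w|^4/\theta^4\ \text{ when }|w|\le\theta. \tag{2}$$

We apply the proposition with $I$ enlarged to $I^+=I+[-\theta_1,\theta_1]$. For $b<0$, set $P_b(u,v)=-P_{-b}(v,u)$. The estimating function is
$$\Psi(b)=\frac1{KT}\sum_{k,t}\widehat{(P_b)}_{kt}.$$

**Algorithm 1.** Fix small constants $c_0$ and $\eta$. Let $m=\lfloor c_0N\rfloor$ and $s_n=n^{-1/2}+\varepsilon_m$, and take a maximal $s_n$-separated grid in $\mathcal B$.

- **Step 1.** Let $\hat\mu_{kt}(a)$ be the level mean of $Z_t(a)$, truncated to $\Phi(I^+)$. Let $\tilde\beta$ be the average over $(k,t)$ of $\Phi^{-1}\{\hat\mu_{kt}(1)\}-\Phi^{-1}\{\hat\mu_{kt}(0)\}$.
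- **Step 2.** Let $\hat\beta_0$ minimize $|\Psi(b)|$ over the grid points with $|b-\tilde\beta|\le\eta\theta_0/2$. If there are none, take any grid point.
- **Step 3.** Set $\hat\beta=\hat\beta_0+\Psi(\hat\beta_0)$.

For individual $i$ at level $k$, define
$$\xi_i=\frac1T\sum_t\Big\{\frac{Z_{it}(1)-\mu_{kt}(1)}{\phi(x_{kt}+\beta)}-\frac{Z_{it}(0)-\mu_{kt}(0)}{\phi(x_{kt})}\Big\},\qquad V_n=\frac1n\sum_i\mathbb E\xi_i^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c_0,\eta,C_*$ such that the following hold when $\theta_0^2N\ge C_*$.*

*(a) For all $y\ge1$, $\Pr(|\hat\beta-\beta|>ys_n)\le C/y+C/(n\theta_0^2)$. Also,*
$$\mathcal R_n\le C\{n^{-1/2}+\exp(-cN^2\log N)\}.$$

*(b) If $\theta_0^2N\to\infty$, $N\ge C_*\ell_n$ and $\liminf V_n>0$, then $\sqrt{n/V_n}\,(\hat\beta-\beta)$ is asymptotically standard normal. The variance $V_n$ is consistently estimated by $n^{-1}\sum_i\hat\xi_i^2$, where $\hat\xi_i$ substitutes $\hat\mu$ for $\mu$.*

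**Remark 1.** The function $\xi_i$ is also the influence function of the average within-level contrast when $K$ is fixed. Under the conditions of (b), removing the bias therefore adds no variance to first order.

## 4 The Replication Threshold

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every randomization policy.*

*(a) $\mathcal R_n\ge cn^{-1/2}+c\exp\{-CN^2\log(2N)\}$.*

*(b) There is $c_*>0$ with the following property. Suppose that $N\to\infty$, $N=o(\log n)$ and $\theta_0^2N\le c_*$. Put $\theta=\max(\theta_0,1/\log n)$. For every fixed integer $M\ge1$ and all large $n$,*
$$\mathcal R_n\ge c\,n^{-1/2}\Big(\frac{4c_*}{\theta^2N}\Big)^{M/2}\ge c\,2^Mn^{-1/2},$$
*where $c$ does not depend on $M$.*

**Theorem 3.** *Under Assumptions 1 and 2, as $n\to\infty$:*

*(a) $\mathcal R_n=O(n^{-1/2})$ if $N\ge C\log n$, or if both $N\ge C\ell_n$ and $\theta_0^2N\ge C$.*

*(b) $\sqrt n\,\mathcal R_n\to\infty$ if $N\le c\ell_n$, or if both $N=o(\log n)$ and $\theta_0^2N\le c$.*

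*In particular, let $N^*=\min\{\log n,\theta_0^{-2}+\ell_n\}$. Root-$n$ estimation is possible when $N\ge CN^*$ and impossible when $N=o(N^*)$.*

**Remark 2.** The term $\theta_0^{-2}$ has a geometric explanation. The equation $\Phi(z)=u$ has infinitely many complex solutions, so the complex curve $\gamma_\theta(\mathbb C)$ has many sheets over each $u$. A polynomial that is superexponentially small on the real arc must nearly vanish on many of them. The nearest sheets lie at distance of order $\theta$ from the arc, whereas one level measures the risks with error $N^{-1/2}$. Vanishing on these sheets is affordable only when $\theta\gtrsim N^{-1/2}$.

**Remark 3.** Take $T=1$ and a constant randomization probability, and read each level as one person observed $N$ times. This is the fixed-effects probit model with a randomized binary regressor, so Theorems 1–3 apply to it directly.

## 5 Discussion

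We have determined, up to constants, the replication that makes an association model unnecessary for a constant probit effect. The answer qualifies the null robustness studied by Yu and Qian (2025). Under the exact null, the weighted risk difference has mean zero whatever the baseline, so testing needs no replication. Small nonzero effects, however, are the ones that require the most.

Our results assume a binary treatment, equal level sizes, bounded baseline probits and an exactly constant effect. They do not cover the projection of a heterogeneous effect. Proposition 1 is an existence result with unoptimized constants, and we make no claim about performance in small samples. Two open problems are to compute good polynomials numerically and to decide whether the transition in $\theta_0^2N$ occurs at a single critical value.

# Supplementary Material

## A The Complex Probit Curve

### A.1 Setup and Notation

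Extend $\Phi$ and $\phi$ to entire functions. Put $\bar\Phi=1-\Phi$ and $h=\phi/\bar\Phi$. We have $|\Phi(z)|\le1+|z|e^{|z|^2/2}$, and $\phi$ has no zeros.

In the sector $|\arg z|\le2\pi/3$, $\bar\Phi(z)=z^{-1}\phi(z)\{1+O(|z|^{-2})\}$ (Olver et al., 2010, §7.12). By Cauchy's estimates, for $\operatorname{Re}z\ge-\theta_1$ and large $|z|$, the function $\alpha=\log\bar\Phi$ satisfies
$$\alpha=-z^2/2-\log z+O(1),\qquad \alpha'=-h=-z+O(|z|^{-1}),\qquad \alpha''=-1+O(|z|^{-2}). \tag{3}$$
The identity $\Phi(z)=\bar\Phi(-z)$ transfers these estimates to the left half-plane. Let $\mathbb A_R=\{R/4\le|z|\le R\}$.

### A.2 Lemmas

**Lemma 1.** *For all large $R$:*

*(a) For every $u\in\mathbb C$, the equation $\Phi(z)=u$ has at most $CR^2$ solutions in $|z|\le R$.*

*(b) For $u\in\Phi(I)$ and each integer $k\ge k_0$, there is a solution $z^{(k)}$ within distance one of $\sqrt{4\pi k}\,e^{i\pi/4}$ with $\alpha(z^{(k)})=\log(1-u)-2\pi ik$. Hence $\mathbb A_R$ contains at least $cR^2$ solutions.*

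*(c) If $1/R\le\theta\le\theta_1$ and $u,v\in\mathbb C$, at most four points of $\mathbb A_R$ satisfy both $\Phi(z)=u$ and $|\Phi(z+\theta)-v|\le e^{-3R^2}$.*

*Proof.* (a) We may assume $|u|\le e^{R^2}$. One of $\Phi(0)-u$ and $\Phi(1)-u$ has modulus at least $c$. Apply Jensen's formula on the disc of radius $4R$ about that point.

(b) Let $z_*=\sqrt{4\pi k}\,e^{i\pi/4}$. On $|z-z_*|=1$,
$$\alpha(z)-\log(1-u)+2\pi ik=-(z^2-z_*^2)/2+O(\log k).$$
The first term has modulus at least $|z_*|-1/2$, so Rouché's theorem applies.

(c) It suffices to show that the closed right half-plane contains at most two such points, for a shift $\theta$ of either sign. Let $z\ne z'$ be two of them, and put $\alpha_\theta(z)=\alpha(z+\theta)-\alpha(z)$. Since $|\bar\Phi(z+\theta)|\ge e^{-R^2}$,
$$\alpha(z')-\alpha(z)\in2\pi i\mathbb Z,\qquad \alpha_\theta(z')-\alpha_\theta(z)=2\pi il+O(e^{-2R^2})$$
for some integer $l$. The two points are joined within the half-annulus by a path of length at most $C|z-z'|$. Integrating (3) along it gives
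$$\alpha(z')-\alpha(z)=-(z'-z)\{\tfrac12(z+z')+O(R^{-1})\},\qquad \alpha_\theta(z')-\alpha_\theta(z)=-\theta(z'-z)\{1+O(R^{-2})\}.$$

If $l=0$, then $|z'-z|\le CRe^{-2R^2}$. This forces $\alpha(z')=\alpha(z)$ and hence $z'=z$, a contradiction.

Thus $l\neq0$ and $z'-z=-(2\pi il/\theta)\{1+O(R^{-2})\}$. In particular $|\operatorname{Im}(z'-z)|\ge\pi/\theta_1$. The equality $\operatorname{Re}\alpha(z')=\operatorname{Re}\alpha(z)$ then gives $\operatorname{Im}(z+z')=O(1/R)$. A third point $z''$ would satisfy both $\operatorname{Im}(z''-z')=O(1/R)$ and $|\operatorname{Im}(z''-z')|\ge\pi/\theta_1$, which is impossible. ∎

**Lemma 2.** *Suppose that $\tilde x$ is real, $z\ne\tilde x$ and $\Phi(z)=\Phi(\tilde x)$. Then $\phi(z)\ne\phi(\tilde x)$, and $\Phi(z+\theta)\ne\Phi(\tilde x+\theta)$ for all $\theta>0$.*

*Proof.* The point $z=x+iy$ is not real, and by conjugation we may take $y>0$. On the closed right half-plane,
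$$1/h(z)=\int_0^\infty e^{-zs-s^2/2}\,ds .$$
This function is bounded and has positive real part on the imaginary axis. Its real part is therefore positive throughout. Its imaginary part is negative for $y>0$, because $e^{-xs-s^2/2}$ decreases in $s$.

Thus $\arg\bar\Phi(z)=-xy+\arg\{1/h(z)\}$ lies in $(-xy-\pi/2,-xy)$. Consequently,
$$x\ge0,\quad y>0,\quad \bar\Phi(z)>0\quad\Longrightarrow\quad xy>3\pi/2. \tag{4}$$

We next prove that, for $x,y>0$ and real $\tilde x$,
$$xy>3,\quad |\bar\Phi(z)|=\bar\Phi(\tilde x)\quad\Longrightarrow\quad \tilde x<x\ \text{ and }\ \operatorname{Re}h(z)>h(\tilde x). \tag{5}$$
Put $q=y^2/x^2$ and $e(s)=h(s)-s$. On the real line, $e$ is the normal mean residual life. It is positive and decreasing, and $h'=he$.

The functions $\operatorname{Re}(1/h)$ and $\operatorname{Re}h$ are positive, harmonic and even in $y$. The linear terms in their Herglotz representations are $0$ and $x$. The symmetrized Poisson kernel satisfies
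$$\frac12\sum_\pm\frac{x}{x^2+(y\pm s)^2}\ge\frac{x}{x^2+y^2+s^2}\ge\frac1{1+q}\cdot\frac{x}{x^2+s^2}.$$
It follows that
$$\operatorname{Re}\frac1{h(z)}\ge\frac1{(1+q)h(x)},\qquad \operatorname{Re}h(z)\ge h(x)-\frac{q}{1+q}e(x).$$

Let $\lambda=\log\{\bar\Phi(\tilde x)/\bar\Phi(x)\}$. The first inequality gives $\lambda\ge y^2/2-\log(1+q)$. Since
$$\log(1+q)+\frac q{1+q}\le\frac32\sqrt q<\frac{y^2}2,$$
we obtain $\lambda>q/(1+q)$. Hence $\tilde x<x$, and
$$h(x)-h(\tilde x)=\int_{\tilde x}^xhe\ \ge\ e(x)\lambda\ >\ h(x)-\operatorname{Re}h(z).$$
This proves (5).

The first assertion of the lemma follows from (4) and (5), applied to $(z,\tilde x)$ or to $(-\bar z,-\tilde x)$. For the second, suppose that $\Phi(z+\theta)=\Phi(\tilde x+\theta)$.

- If $x\ge0$, the function $s\mapsto\log|\bar\Phi(z+s)|-\log\bar\Phi(\tilde x+s)$ vanishes at $0$ and $\theta$. By (4) and (5), its derivative is negative at every zero in $[0,\theta]$. It therefore has at most one zero, a contradiction.
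- If $x+\theta\le0$, apply the preceding case to $(-\bar z-\theta,-\tilde x-\theta)$.
- If $x<0<x+\theta$, then (4) and (5) applied to $z+\theta$ give $\tilde x<x$. Applied to $-\bar z$, they give $\tilde x>x$. ∎

**Lemma 3.** *There are a convex complex neighborhood $D$ of $\Phi(I)$ and constants $\delta_0,C_1$ with the following properties. The solutions of $\Phi(z)=u$ form holomorphic branches $z_0(u),z_1(u),\dots$ on $D$, where $z_0=\Phi^{-1}$. Fix $u_0\in\Phi(I)$ and put $r_j=1+|z_j(u_0)|$. Then $|z_j(u)-z_j(u_0)|\le C/r_j$, and at most $Cr^2$ branches have $r_j\le r$.*

*For $0<\theta\le\theta_1$ and $j\ge1$, call branch $j$ near if $\theta r_j\le C_1$, and far otherwise. Uniformly in $u\in D$, $j$ and $\theta$:*

*(a) On a near branch, $d_j(u):=\Phi\{z_j(u)+\theta\}-g_\theta(u)$ satisfies $|d_j(u)|\asymp\theta r_j$.*

*(b) On a far branch, $|v-\Phi\{z_j(u)+\theta\}|\asymp c_j$ whenever $|w|\le\delta_0$, where $c_j\ge1$ does not depend on $(u,v)$.*

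*Proof.* Start with a small $D$ on which $u$ and $g_\theta(u)$ stay at least $2\delta_0$ from $0$ and $1$. If $\Phi(z)\in D$, then (3) gives $|\phi(z)|\asymp1+|z|$, and also $|\operatorname{Re}z|\ge|z|/2$ when $|z|$ is large. Each local inverse therefore satisfies $|dz/du|\le C/(1+|z|)$ and continues throughout $D$. This gives the branches and their movement bound. Lemma 1(a) gives their number.

For large $|z|$ with $\Phi(z)=u\in D$, (3) also gives
$$1-\Phi(z+\theta)=(1-u)e^{-\theta z+O(\theta)}\quad(\operatorname{Re}z>0),\qquad \Phi(z+\theta)=ue^{-\theta z+O(\theta)}\quad(\operatorname{Re}z<0).$$
Choose $C_1$ large. On a far branch, $\Phi(z_j+\theta)$ is then either within $\delta_0/2$ of $1$, or large with modulus varying by a bounded factor over $D$. This proves (b).

On a near branch with large $r_j$, the same formulas give $|\Phi(z_j+\theta)-u|\asymp\theta r_j$, whereas $g_\theta(u)-u=O(\theta)$. This proves (a) for all but finitely many branches.

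For each remaining branch, $d_j(u)/\theta$ extends continuously to $\theta=0$, with value $\phi(z_j)-\phi(z_0)$. By Lemma 2 it has no zero on $\Phi(I)\times[0,\theta_1]$. Shrinking $D$ completes the proof. ∎

## B Proof of Proposition 1

### B.1 Setup and Notation

We use Hörmander (1990, Theorem 4.4.2) in the following form. If $\Theta$ is plurisubharmonic on $\mathbb C^2$ and $f$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial q=f$ has a solution with
$$\int|q|^2e^{-\Theta}(1+|u|^2+|v|^2)^{-2}\le\int|f|^2e^{-\Theta}, \tag{6}$$
provided that the right side is finite.

Put $R=\sqrt m$, $L=m^2\log m/4$ and $\epsilon=e^{-L}$. For large $C_0$, the number $m$ is large, $\theta\ge1/R$, and all near branches lie in $|z|<R/4$.

Fix smooth functions $\kappa_0\le0$ and $0\le\kappa_1\le1$ on $(0,\infty)$. Require $\kappa_0(s)=\log s$ for $s\le1/4$ and $\kappa_0(s)=0$ for $s\ge1/2$. Require $\kappa_1(s)=1$ for $s\le1/2$ and $\kappa_1(s)=0$ for $s\ge3/4$. Define
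$$\sigma(z)=\max\{-L,\ m^2\kappa_0(|z|/R)-6m\kappa_1(|z|/R)\}.$$
For large $m$, this function has the following properties:

- It equals $-L$ on any fixed disc and is subharmonic on $|z|<R/4$.
- It is at most $-6m$ on $|z|\le R/2$ and vanishes on $|z|\ge3R/4$.
- Its Laplacian is $O(m)$ on $|z|\ge R/5$ and $O(1)$ on $|z|>R/2$.

Now define
$$\lambda_z(v)=\log|v-\Phi(z+\theta)|-\tfrac12\log(1+|v|^2)-m,$$
$$V(u,v)=\sum_{\Phi(z)=u,\ |z|\le R}\max\{\lambda_z(v),\sigma(z)\},$$
$$B(u)=m^2\log(1+|u|^{1/m})+m^2\log(1+|1-u|^{1/m}).$$
For $|z|\le R$ we have $|\Phi(z+\theta)|\le e^m/2$, so $\lambda_z\le0$. Terms with $|z|\ge3R/4$ therefore vanish. Near any point, $V$ is a finite sum over holomorphic local inverses of $\Phi$. In particular, $V$ is continuous and nonpositive.

### B.2 Lemmas

**Lemma 4.** *For a sufficiently large constant $C_2$, the function*
$$U=V+C_2B(u)+C_2m\log(1+|v|^2)$$
*is plurisubharmonic on $\mathbb C^2$, and $U\le Cm\log(2+|u|+|v|)+Cm^2$.*

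*Proof.* The growth bound is immediate. Both summands of $B$ are subharmonic. The first has Laplacian at least $1/(6|u|^2)$ when $|\log|u||\le m$, and the same holds for the second with $1-u$ in place of $u$.

Let $z(u)$ be a local inverse with $R/5\le|z|\le R$. If $\operatorname{Re}z\ge0$, then (3) gives $|\log|1-u||\le m$ and $|1-u|\asymp|\phi(z)|/R$. If $\operatorname{Re}z\le0$, these statements hold for $u$. Since $z'=1/\phi(z)$, in either case
$$m|z'(u)|^2\le C\,\nabla^2B(u). \tag{7}$$

Fix a point $(u,v)$. Add $\frac12\log(1+|v|^2)$ to each of the at most $Cm$ terms of $V$. The first entry of each maximum is then plurisubharmonic. For the second entry there are three cases.

- If $|z|<R/4$, it is already plurisubharmonic near the point.
- If $|z|>R/2$, adding $(C/m)B$ to the term makes both entries plurisubharmonic, by (7).
- If $R/4\le|z|\le R/2$ and $\lambda_z(v)>\sigma(z)$, the second entry is locally irrelevant. If instead $\lambda_z(v)\le\sigma(z)$, adding $CB$ suffices, by (7).

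In the last situation $\lambda_z(v)\le-6m$, which implies $|v-\Phi(z+\theta)|\le e^{-3m}$. By Lemma 1(c), this happens for at most four terms. The total multiple of $B$ required is thus bounded by a constant. ∎

Let $\mathfrak g$ be the Green function of $\mathbb C\setminus\Phi(I)$ with pole at infinity, extended by zero to $\Phi(I)$. Write $D_s=\{\mathfrak g<s\}$. Choose constants $s,\delta$ so small that $D_{4s}\subset D$, $6\delta\le\delta_0$, and $\Lambda_\theta$ is holomorphic with $|\Lambda_\theta|\le C|w|$ on
$$\Omega=\{u\in D_{3s},\ |w|<6\delta\}.$$
Let $\Pi=\prod_{\text{near}}|1-w/d_j(u)|$. Lemma 3 gives, on $\Omega$,
$$\sum_{\text{near}}\log(1+|w|/|d_j|)\le C\theta^{-1}\sum_{r_j\le C_1/\theta}r_j^{-1}\le C\theta^{-2}\le Cm. \tag{8}$$

**Lemma 5.** *There is a number $U_0$, depending on $m$ and $\theta$, such that on $\Omega$*
$$\log\Pi-Cm\le U-U_0-\log\max(|w|,\epsilon)\le Cm .$$

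*Proof.* The last two terms of $U$ oscillate by $O(m)$ on $\Omega$. The branch $z_0$ contributes $\log\max(|w|,\epsilon)+O(m)$ to $V$.

On a far branch, $\lambda_{z_j}=\log c_j-m+O(1)>-6m$. We may therefore replace $\sigma$ by $-6m\kappa_1(|z|/R)$ in the maximum. This function has gradient $O(R)$ and is constant on $|z|\le R/2$, while $z_j$ moves by $O(1/r_j)$. Each far branch thus contributes a constant plus $O(1)$.

On a near branch,
$$\lambda_{z_j}=\log(\theta r_j)-m+\log|1-w/d_j|+O(1),\qquad \sigma\le-6m\le\log(\theta r_j)-m .$$
After subtracting $\log(\theta r_j)-m$, its contribution lies between $\log|1-w/d_j|-C$ and $\log(1+|w|/|d_j|)+C$. Sum over the $O(m)$ contributing branches and use (8). ∎

### B.3 Construction of the Polynomial

Set
$$E_\theta=\prod_{\text{near}}\{1-w^4/d_j(u)^4\}^2,\qquad F=\Lambda_\theta E_\theta .$$
Order the branches by $r_j$, so that $r_j\ge c\sqrt j$. Then
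$$\log|E_\theta|\le2\sum_{j\ge1}\log\{1+C|w|^4/(\theta^4j^2)\}\le C|w|^2/\theta^2 .$$
The bound on $E_\theta-1$ in (2) follows from $\sum j^{-2}<\infty$.

By (8) and the inequality $|1-\zeta^4|\le|1-\zeta|(1+|\zeta|)^3$, we have $|F|\le|w|\Pi^2e^{Cm}$ and $\Pi\le e^{Cm}$. Lemma 5 now gives
$$|F|^2e^{-3(U-U_0)}\le e^{Cm}/|w|\quad\text{on }\Omega. \tag{9}$$

By Bernstein's approximation theorem, there is a polynomial $\tilde g$ with $|\tilde g-g_\theta|\le\delta$ on $D_{3s}$ whose degree is bounded uniformly in $\theta$. The function
$$G=\max\Big\{0,\ \frac{\mathfrak g(u)}s-1,\ \log_2\frac{|v-\tilde g(u)|}{2\delta}\Big\}$$
is plurisubharmonic and has logarithmic growth. It vanishes on $\Omega_1=\{u\in D_s,|w|<\delta\}$. It is at least one outside $\Omega_2=\{u\in D_{2s},|w|<5\delta\}$.

Take a smooth cutoff $\chi$ that equals one on $\Omega_2$, has compact support in $\Omega$, and has uniformly bounded gradient. Apply (6) with
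$$f=F\,\bar\partial\chi,\qquad \Theta=3(U-U_0)+AmG,$$
where $A$ is a large constant. Since $1/|w|$ is integrable over $\Omega$, (9) bounds the right side of (6) by $e^{(C-A)m}$.

The function $P=\chi F-q$ is entire and square integrable against $(2+|u|+|v|)^{-C'm}$ for a constant $C'$. By the mean value inequality and Liouville's theorem, it is a polynomial of degree $O(m)$.

On $\Omega_1$, the function $q=F-P$ is holomorphic. For large $A$, (6) and the upper bound in Lemma 5 give
$$\int_{\Omega_1}|q|^2\max(|w|,\epsilon)^{-3}\le e^{-3m}.$$
Use the mean value inequality in the coordinates $(u,w)$, whose Jacobian is one. Polydiscs of fixed radii give $|q|\le e^{-m}$ on a fixed neighborhood of the arc. For $u\in\Phi(I)$, polydiscs with $w$-radius $\epsilon$ give
$$|q(u,w=0)|^2\le C\epsilon^{-2}\epsilon^3e^{-3m}\le\epsilon .$$
Since $F=0$ when $w=0$, this proves (1) and (2).

The set of near branches is invariant under conjugation, so $F(\bar u,\bar v)=\overline{F(u,v)}$. Replacing the coefficients of $P$ by their real parts therefore preserves both bounds. ∎

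## C Proof of Theorem 1

### C.1 Lemma

**Lemma 6.** *Suppose that $\deg P\le N$ and that the Taylor coefficients of $P$ of order $r$ at $\mu=(\mu_{kt}(0),\mu_{kt}(1))$ are bounded by $a_r$. Then $\widehat P_{kt}-P(\mu)$ is a sum of orthogonal terms of orders $r\ge1$, with variances at most $a_r^2(Cr/N)^r$. The term of order one is $\nabla P(\mu)^\top(\bar Z-\mu)$, where $\bar Z$ is the level mean of $(Z_t(0),Z_t(1))$.*

*Proof.* Substitute $Z=\mu+(Z-\mu)$ and expand. Each of the $r+1$ Taylor coefficients of order $r$ multiplies an average of centered products over the $\binom Nr$ subsets of $r$ individuals. Terms from different subsets are orthogonal, and each is bounded by $C^r$. Finally, $\binom Nr\ge(N/r)^r$. ∎

### C.2 Error Bound and Asymptotic Normality

Let $b\in\mathcal B$ satisfy $|b-\beta|\le\eta\theta_0$, and put $\theta=|b|$. Then $b$ and $\beta$ have the same sign, and by exchanging the arms we may take both positive.

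**Mean.** At the true risks $\mu$, we have $\Lambda_b(\mu)=\beta-b$ and $|w|\le|\beta-b|$. By (2) and Cauchy's estimate, $P_b-\Lambda_bE_b$ has gradient $O(e^{-m})$ near the arc. With (1), this gives
$$|\mathbb E\Psi(b)-(\beta-b)|\le C|\beta-b|\{|\beta-b|^4/\theta_0^4+e^{-m}\}+\varepsilon_m\le\tfrac14|\beta-b|+\varepsilon_m, \tag{10}$$
where the last step holds for small $\eta$ and large $m$.

**Variance.** For $r\ge1$, let $\rho=\min(\theta\sqrt r,\rho_1)$, with $\rho_1$ a small constant. On the polydisc of radius $\rho$ about $\mu$ we have $|w|\le C\rho$. Thus (2) gives $|P_b|\le C^r\rho$, and so $a_r\le C^r\rho^{1-r}$.

By Lemma 6, the term of order $r$ has variance at most
$$\frac CN\Big\{\frac{C(\theta^{-2}+r)}N\Big\}^{r-1}. \tag{11}$$
Both $\theta^{-2}$ and $r$ are at most $Cm$. Choose $c_0$ so small that $\deg P_b\le N$ and the ratio in braces is at most $1/2$. Then choose $C_*$ large enough for Proposition 1 to apply. Independence across levels gives $\operatorname{Var}\Psi(b)\le C/n$.

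**Part (a).** The pilot $\tilde\beta$ has bias $O(N^{-1/2})$ and variance $O(1/n)$. For large $C_*$, we have $s_n\le\eta\theta_0/4$. Also, $|\tilde\beta-\beta|\le\eta\theta_0/4$ outside an event of probability at most $C/(n\theta_0^2)$.

Outside that event, every candidate in Step 2 is within $\eta\theta_0$ of $\beta$. The candidates include a fixed grid point $b_0$ with $|b_0-\beta|\le s_n$.

If $|\hat\beta_0-\beta|>ys_n$, then either $|\Psi(b_0)|>ys_n/4$, or some candidate $b$ with $|b-\beta|>ys_n$ has $|\Psi(b)|\le ys_n/4$. For $y\ge20$, (10) and Chebyshev's inequality bound the total probability by
$$C/y^2+C\sum_{j\ge\lfloor y\rfloor}j^{-2}\le C/y .$$
Since $|\hat\beta-\beta|\le|\hat\beta_0-\beta|+|\Psi(b_0)|$, the tail bound follows. The bound on $\mathcal R_n$ follows because $n\theta_0^2\ge C_*$.

**Part (b).** For large $C_*$, the condition $N\ge C_*\ell_n$ gives $\varepsilon_m\le1/n$. Consider a deterministic sequence of grid points with $b-\beta=O(n^{-1/2})$.

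By (10), $\mathbb E\Psi(b)=\beta-b+o(n^{-1/2})$. By (2) and Cauchy's estimate at radius $n^{-1/2}$, $\nabla P_b(\mu)=\nabla\Lambda_b(\mu)+o(1)$, uniformly over $(k,t)$. The sum of (11) over $r\ge2$ is $o(1/N)$, by dominated convergence. Hence
$$b+\Psi(b)-\beta=n^{-1}\sum_i\xi_i+o_p(n^{-1/2}).$$

With probability arbitrarily close to one, $\hat\beta_0$ is among a bounded number of such grid points. The expansion therefore holds for $\hat\beta$. The $\xi_i$ are independent, centered and bounded, so the central limit theorem applies. Finally, the $\hat\xi_i$ are bounded and $\mathbb E|\hat\xi_i-\xi_i|\le CN^{-1/2}$, which proves consistency of the variance estimator. ∎

## D Proof of Theorem 2

### D.1 Setup and Notation

Consider the submodel in which $Y_{t,\Delta}$ is drawn immediately after $A_t$, as a Bernoulli variable with mean $\mu_{kt}(A_t)$ given the past. Give the analyst, for each cell $(k,t)$, $N$ independent Bernoulli variables for each arm. The trial can be simulated from these under any policy, so it suffices to prove the bounds in this larger experiment.

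Write $Q_{u,v}$ for the probability vector of one cell with risks $(u,v)$. Its entries are polynomials of degree $2N$, and so are defined for complex $(u,v)$.

We draw the $x_{kt}$ independently from a prior. If two priors, at effects $\theta$ and $\theta+\delta$, give data laws at total variation distance below $1/2$, then $\mathcal R_n\ge\delta/2$.

### D.2 Lemma

**Lemma 7.** *Let $\theta=\theta_1/2$ and $d\ge2$. If $P$ has degree at most $d$ and its largest coefficient has modulus one, then*
$$\int_I|P\{\gamma_\theta(x)\}|^2dx\ge\exp(-Cd^2\log d).$$

*Proof.* We may take $d$ large. Put $H=P\circ\gamma_\theta$ and $\tau=\max_I|H|$. Suppose first that $\tau\le1$. Let $R^2=C_3d$, with $C_3$ a large constant.

Apply the two-constants theorem between $I$ and the confocal ellipse on which the Green function of $\mathbb C\setminus I$ exceeds its maximum over $|z|\le R$ by one. This ellipse has Green level $O(\log d)$ and lies in $|z|\le CR$, where $|H|\le e^{Cd^2}$. Therefore
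$$\log|H(z)|\le\frac{\log\tau}{C\log d}+Cd^2\qquad(|z|\le R). \tag{12}$$

Fix $u\in\Phi(I)$. By Lemma 1(b) and (c), we can choose $d+1$ solutions of $\Phi(z)=u$ in $\mathbb A_R$ whose values $\Phi(z+\theta)$ are more than $e^{-3R^2}$ apart. These values have modulus at most $e^{R^2}$. Lagrange interpolation in $v$ shows that $\log|P(u,v)|$ obeys the bound (12), with a larger constant in the last term, on $\Phi(I)\times[0,1]$.

The maximum of $|P|$ on this rectangle is at least $C^{-d}$, by Bernstein's growth inequality in each variable. Hence $\tau\ge\exp(-Cd^2\log d)$, which is also true if $\tau>1$. Since $|H'|\le Cd^3$ on $I$, the integral bound follows. ∎

### D.3 Proof of Part (a)

The term $n^{-1/2}$ follows by fixing all $x_{kt}$ and changing $\beta$ by $cn^{-1/2}$.

For the other term, let $\theta=\theta_1/2$ and let $\nu$ be uniform on $I$. Let $\mathbf e_\theta(x)$ list the monomials of degree at most $2N$ evaluated at $\gamma_\theta(x)$. By Lemma 7, the matrix $\mathbf G=\int\mathbf e_\theta\mathbf e_\theta^\top d\nu$ has smallest eigenvalue at least $\exp\{-CN^2\log(2N)\}$. Define
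$$\mathbf r=\int(\mathbf e_{\theta+\delta}-\mathbf e_\theta)\,d\nu,\qquad d\nu'=(1+\mathbf e_\theta^\top\mathbf G^{-1}\mathbf r)\,d\nu .$$
Then $\int\mathbf e_\theta\,d\nu'=\int\mathbf e_{\theta+\delta}\,d\nu$. In particular, $\nu'$ has mass one. Since $|\mathbf r|\le CN^2\delta$, it is positive for $\delta=\exp\{-C'N^2\log(2N)\}$ with $C'$ large. The two priors give identical data laws. ∎

### D.4 Proof of Part (b)

Fix $M$. Constants marked with $M$ may depend on it, and all others do not. Note that $\theta\to0$ and that $\theta^2N\le c_*$ for large $n$. Let $0<\delta\le\theta$.

For $x\in I$, put $(u,v_0)=\gamma_\theta(x)$ and $\|f\|_x^2=\sum_y|f(y)|^2/Q_{u,v_0}(y)$. Direct calculation gives, for complex $(u',v')$,
$$\|Q_{u',v'}\|_x^2=\Big\{1+\frac{|u'-u|^2}{u(1-u)}\Big\}^N\Big\{1+\frac{|v'-v_0|^2}{v_0(1-v_0)}\Big\}^N. \tag{13}$$

**Interpolation across sheets.** Take $\zeta_j=z^{(k_0+j)}$, $1\le j\le M$, from Lemma 1(b), with $k_0$ large. Put $v_j=\Phi(\zeta_j+\theta)$. Then
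$$v_j-v_0=\theta\{(1-u)h(\zeta_j)-\phi(x)\}+O_M(\theta^2).$$
The $\zeta_j$ are at least $c_M$ apart, because their values of $\alpha$ differ by at least $2\pi$. By (3), $|h(\zeta_i)-h(\zeta_j)|\ge|\zeta_i-\zeta_j|/2$, and $|h(\zeta_j)|$ is large but at most $C\sqrt M$. Therefore, for large $n$,
$$|v_j-v_0|\le C\theta\sqrt M,\qquad |v_i-v_j|\ge c_M\theta\quad(0\le i<j\le M).$$

Interpolate $v\mapsto Q_{u,v}$ at $v_0,\dots,v_M$, and evaluate at $v'=\Phi(x+\theta+\delta)$. This gives
$$Q_{\gamma_{\theta+\delta}(x)}=\lambda_0Q_{\gamma_\theta(x)}+\sum_{j=1}^M\lambda_jQ_{\gamma_\theta(\zeta_j)}+\mathrm{rem}_x,$$
where $\sum_{j=0}^M\lambda_j=1$ and $|\lambda_j|\le C_M\delta/\theta$ for $j\ge1$. Hermite's formula expresses the remainder as
$$\mathrm{rem}_x=\frac1{2\pi i}\oint\frac{Q_{u,v}}{v-v'}\prod_{j=0}^M\frac{v'-v_j}{v-v_j}\,dv .$$
Integrate over $|v-v_0|=\sqrt{M/N}$. For small $c_*$, all the $v_j$ and $v'$ lie within half this radius. On the circle, (13) gives $\|Q_{u,v}\|_x\le e^{CM}$. Thus, for a constant $C_4\ge1$,
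$$\|\mathrm{rem}_x\|_x\le C\delta\sqrt N\,(C_4\theta\sqrt N)^M. \tag{14}$$
Decrease $c_*$ if necessary so that $4c_*\le C_4^{-2}$.

**Return to real baselines.** Let $x_1,\dots,x_J$ be equally spaced across $I$. Replace each $Q_{\gamma_\theta(\zeta_j)}$ by the value at $\zeta_j$ of the polynomial interpolating $z\mapsto Q_{\gamma_\theta(z)}$ at these nodes. The interpolation weights sum to one and have modulus at most $C_M^J$.

Hermite's formula on a sufficiently large fixed circle, together with (13), bounds each interpolation error by $2^{-J}e^{C_MN}$ in the norm $\|\cdot\|_x$. Take $J=\lceil C_M'\{N+\log(1/\theta)\}\rceil$ with $C_M'$ large. After multiplication by the $\lambda_j$, these errors total at most $\delta\theta^M$, so they can be absorbed in (14).

Let $\nu$ be uniform on the nodes. Averaging over $x\sim\nu$ and taking real parts gives
$$\int Q_{\gamma_{\theta+\delta}(x)}\,d\nu=\int Q_{\gamma_\theta(x)}\,d\nu'+\operatorname{Re}\int\mathrm{rem}_x\,d\nu .$$
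Here $\nu'$ is a signed measure of mass one on the nodes, and its masses differ from $1/J$ by at most $C_M^J\delta/\theta$. Choose
$$\delta=c\,n^{-1/2}(C_4\theta\sqrt N)^{-M}.$$
Because $N=o(\log n)$ and $\theta\ge1/\log n$, we have $JC_M^J\delta/\theta=n^{-1/2+o(1)}$. For large $n$, therefore, $\delta\le\theta$, both effects belong to $\mathcal B$, and $\nu'\ge\nu/2$.

By Cauchy–Schwarz, the $\chi^2$ divergence between the two mixtures for one cell is at most
$$2\int\|\mathrm{rem}_x\|_x^2\,d\nu\le Cc^2N/n=Cc^2/K .$$
Over $KT$ independent cells it is at most $e^{CTc^2}-1$. For small $c$, the total variation distance is below $1/2$. Hence $\mathcal R_n\ge\delta/2$, which proves (b). ∎

## E Proof of Theorem 3

Suppose that $N\ge C\log n$, and let $m=\lfloor c_0N\rfloor$. Bernstein's theorem gives a polynomial $f$ of degree at most $m$ that is within $Ce^{-cm}$ of $\Phi^{-1}$ on a fixed complex neighborhood of $\Phi(I^+)$. Average $\widehat P_{kt}$ over cells for $P=f(v)-f(u)$. The bias is $O(e^{-cN})$. For small $c_0$, Lemma 6 with $a_r\le C^r$ gives variance $O(1/n)$. This proves the first case of (a), and Theorem 1(a) proves the second.

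If $N\le c\ell_n$ with $c$ small, Theorem 2(a) gives $\mathcal R_n\gtrsim n^{-1/4}$. In the other case of (b), pass to subsequences. If $N$ is bounded, the preceding bound applies. If $N\to\infty$, Theorem 2(b) applies with arbitrarily large $M$.

Finally, $N\ge CN^*$ implies one of the conditions in (a). If $N=o(N^*)$, every subsequence has a further subsequence satisfying one of the conditions in (b). ∎
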